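# A One-Line Proof of Head Dominance in Long-Tailed Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Molahasani, Greenspan and Etemad proved that the weights learned from a long-tailed dataset with imbalance factor $\mathrm{IF}$ are at distance $\mathcal O(1/\sqrt{\mathrm{IF}})$ from those learned from its Head classes alone. We prove this theorem with a single chain of inequalities, evaluated at the two solutions and their midpoint. The proof uses no auxiliary lemma, derivative or limit. It also removes the uniform bound on the Head–Tail loss difference assumed in the original proof, a bound that fails for unconstrained softmax regression. The extensions to deep networks, multiple partitions and exponentially decaying class sizes follow in a few lines, with their stated constants.

## 1 Introduction

In Long-Tailed Recognition (LTR), a few Head classes supply most of the training samples, and the Tail classes have little influence on the learned model. The main theorem of Molahasani et al. [1, Theorem 3.3] quantifies this effect. For a convex loss with $L^2$ regularization, the full-data solution $\theta^*$ and the Head-only solution $\theta_H^*$ satisfy

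$$\|\theta^*-\theta_H^*\|=\mathcal O(1/\sqrt{\mathrm{IF}}).$$

This estimate and its extensions motivate their treatment of LTR as a continual learning problem.

The proof in [1] first shows that the full objective and the Head objective are close at every parameter value. It then proves a stability lemma for minimizers of uniformly close functions, and checks the curvature of both objectives. The conclusion, however, concerns only two points. This raises a question: *how much of the loss landscape does the proof need to see?*

One further point is enough. Let $H$ and $T$ be the Head and Tail losses, each including the regularizer $\frac\mu2\|\theta\|^2$. Then $\theta^*$ minimizes $H+\rho T$, where $\rho=\mathcal O(1/\mathrm{IF})$ is the ratio of Tail samples to Head samples. If the loss is nonnegative and $m$ is the midpoint of the two solutions, then

$$\tfrac{\mu}{4}\|\theta^*-\theta_H^*\|^2\ \le\ H(\theta^*)+H(\theta_H^*)-2H(m)\ \le\ H(\theta^*)-H(\theta_H^*)\ \le\ \rho\,T(\theta_H^*).$$

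The first step is convexity together with the parallelogram law. The second is the optimality of $\theta_H^*$. The third is the optimality of $\theta^*$ together with $T\ge0$. Losses of arbitrary sign only require subtracting a constant from $T$.

Our contributions are the following. ① **A shorter proof:** we obtain the main theorem of [1] from this chain, under weaker hypotheses (Theorem 3.3). ② **The extensions:** we derive its three extensions from the same comparison (Theorems 3.5 and 3.7, Remark 3.8). ③ **Localization:** for deep networks, we prove that weight decay places $\theta^*$ in the region where the local error bound holds, a step left implicit in [1].

## 2 Related Work

The closest earlier arguments are those of [1] and the sensitivity bounds for regularized risk minimization [2, 3, 4] and general optimization problems [5]. They control the perturbation through a uniform bound on its values or on its slope. Our two ingredients are also classical. Comparing a penalized minimizer with an unpenalized one is the basic inequality of Tikhonov regularization [6], and the midpoint step comes from the proof of the Hilbert projection theorem [7, Theorem 4.10]. Our contribution is the observation that these two steps alone prove the whole theorem. Appendix A gives a detailed comparison.

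## 3 Proposed Approach

### 3.1 Training on Long-Tailed Distributions

We first fix the setting. Theorems 3.3, 3.5 and 3.7 and Remark 3.8 carry the same numbers as their counterparts in [1].

The training set $\mathcal D$ is the disjoint union of a nonempty Head $\mathcal D_H$ and a nonempty Tail $\mathcal D_T$. The imbalance factor $\mathrm{IF}$ is the largest class size divided by the smallest. Let $\mathcal L_H,\mathcal L_T:\Theta\to\mathbb R$ be the average losses over the two parts, where $\Theta\subseteq\mathbb R^p$, and let $\mathcal R$ be the regularizer. We write

$$H=\mathcal L_H+\mathcal R,\qquad T=\mathcal L_T+\mathcal R,\qquad \rho=\frac{|\mathcal D_T|}{|\mathcal D_H|}.$$

The regularized average loss over $\mathcal D$ is $(H+\rho T)/(1+\rho)$. As in [1], trained weights are global minimizers, which are taken to exist:

$$\theta^*\in\arg\min_\Theta\,(H+\rho T),\qquad \theta_H^*\in S_H:=\arg\min_\Theta H .$$

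The value of $H+\rho T$ at $\theta^*$ is at most its value at $\theta_H^*$. In other words,

$$H(\theta^*)-H(\theta_H^*)\ \le\ \rho\,\big(T(\theta_H^*)-T(\theta^*)\big).\tag{1}$$

**Definition 3.1.** The *Tail gap* of the Head solution is $\Gamma=T(\theta_H^*)-\inf_\Theta T$.

If the loss and the regularizer are nonnegative, then $\Gamma\le T(\theta_H^*)<\infty$. The proofs of Theorems 3.3 and 3.5 in [1] assume instead that $M=\sup_\Theta|T-H|$ is finite. That case is covered as well, with $\Gamma\le2M$, because every $\theta$ satisfies

$$T(\theta_H^*)-M\le H(\theta_H^*)\le H(\theta)\le T(\theta)+M.$$

In $\mathcal O(\cdot)$ statements we follow the convention of [1] that the numbers of classes, the average losses and the regularizer do not depend on $\mathrm{IF}$. Our explicit inequalities hold for each dataset separately and do not need this convention.

### 3.2 Convex Case

**Assumption 3.2.** The Head has $k_H$ classes of one common size, and the Tail has $k_T$ classes of a smaller common size. The set $\Theta$ and the function $\mathcal L_H$ are convex, $\mathcal R(\theta)=\frac\mu2\|\theta\|^2$ with $\mu>0$, and $T$ is bounded below.

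This follows from the corresponding assumption in [1]. There $\mathcal L_T$ is convex too, so it has an affine minorant and $T$ is bounded below. Here the Tail loss need not be convex or even continuous.

> **Theorem 3.3.** Under Assumption 3.2,
> $$\|\theta^*-\theta_H^*\|\ \le\ 2\sqrt{\frac{k_T\,\Gamma}{\mu\,k_H\,\mathrm{IF}}}\ =\ \mathcal O\Big(\frac1{\sqrt{\mathrm{IF}}}\Big).$$
> The proof is in Appendix B.1.

### 3.3 Extension to Feedforward Deep Networks

For deep networks, [1] replaces convexity by a local error bound and a Kurdyka–Łojasiewicz (KL) condition. Only the error bound is needed.

**Assumption 3.4.** There are a set $U$ with $S_H\subseteq U\subseteq\Theta$ and a constant $C>0$ such that

$$\operatorname{dist}(\theta,S_H)\le C\sqrt{H(\theta)-H(\theta_H^*)}\qquad\text{for all }\theta\in U.\tag{2}$$

> **Theorem 3.5.** Suppose that Assumption 3.4 holds, the class sizes are as in Assumption 3.2, and $\Gamma<\infty$. If $\theta^*\in U$, then
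> $$\operatorname{dist}(\theta^*,S_H)\ \le\ C\sqrt{\frac{k_T\,\Gamma}{k_H\,\mathrm{IF}}}\ =\ \mathcal O\Big(\frac1{\sqrt{\mathrm{IF}}}\Big).$$
> The condition $\theta^*\in U$ holds for all sufficiently large $\mathrm{IF}$ when $\Theta=\mathbb R^p$, $U$ is a neighborhood of $S_H$, $\mathcal L_H$ is continuous and nonnegative, and $\mathcal R(\theta)=\frac\mu2\|\theta\|^2$ with $\mu>0$. The proof is in Appendix B.2.

The proof in [1] invokes $L^2$ regularization and applies (2) at $\theta^*$ without checking that $\theta^*\in U$. The second assertion supplies that check. Section 4 shows that the conclusion can fail if neither regularization nor $\theta^*\in U$ is assumed.

### 3.4 Extension to Multiple Head–Tail Partitions

We now allow arbitrary class sizes, under the hypotheses of [1, Theorem 3.7].

**Assumption 3.6.** Assumption 3.4 holds, $\theta^*\in U$, and $|T-H|\le M$ on $U$ for some constant $M$.

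> **Theorem 3.7.** Let $\mathcal D^1,\dots,\mathcal D^n$ partition $\mathcal D$, with $n\ge2$ and $|\mathcal D^1|\ge\dots\ge|\mathcal D^n|$. Take $\mathcal D^1$ as the Head and the union of the other parts as the Tail. Under Assumption 3.6,
> $$\operatorname{dist}(\theta^*,S_H)\ \le\ C\sqrt{2M\frac{|\mathcal D_T|}{|\mathcal D|}}\ \le\ C\sqrt{2M(n-1)\frac{|\mathcal D^2|}{|\mathcal D^1|}}.$$
> The proof is in Appendix B.3.

> **Remark 3.8 (Exponential class sizes).** Index the classes by $u\in[0,1]$, with density proportional to $\mathrm{IF}^{-u}$ and $\mathrm{IF}>1$. Let the Head be $[0,\tau]$ with $0<\tau<1$, and take all averages with respect to this density. Under Assumption 3.6,
> $$\operatorname{dist}(\theta^*,S_H)\ \le\ C\sqrt{2M\,\frac{\mathrm{IF}^{-\tau}-\mathrm{IF}^{-1}}{1-\mathrm{IF}^{-1}}}\ \le\ C\sqrt{2M}\;\mathrm{IF}^{-\tau/2}.$$
> This is also proved in Appendix B.3.

## 4 Examples

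Three examples explain the hypotheses. None of them is used in the proofs.

**The uniform bound can fail while the Tail gap stays bounded.** Consider unconstrained softmax regression with $k$ classes and cross-entropy loss. Set the Head biases to $b$ and all other parameters to zero. Then $\mathcal L_T-\mathcal L_H=b$, so $\sup|T-H|=\infty$.

Now suppose that the inputs, including the constant coordinate for the bias, have norm at most $X$. From $H(\theta_H^*)\le H(0)=\log k$ we get $\frac\mu2\|\theta_H^*\|^2\le\log k$. Any two logits differ by at most $\sqrt2X\|\theta\|$, so each sample loss is at most $\log k+\sqrt2X\|\theta\|$. Therefore

$$\Gamma\le T(\theta_H^*)\le2\log k+2X\sqrt{(\log k)/\mu}.$$

Theorem 3.3 thus applies to this model with a constant that is uniform over all such datasets.

**The exponent is optimal for bounds in terms of $\mu$ and $M$.** Take $\Theta=\mathbb R$ and $\mu=k_H=k_T=1$, so that $\rho=1/\mathrm{IF}$. For $a>0$, consider the convex losses

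$$\mathcal L_H(\theta)=\operatorname{dist}(\theta,[0,a])/a,\qquad \mathcal L_T(\theta)=|\theta-a|/a.$$

Then $\theta_H^*=0$ and $0\le T-H\le1$. Hence $M=1$, although the Lipschitz constant $1/a$ of the losses can be arbitrarily large.

Choose $a=\sqrt\rho$, so that the losses vary with $\mathrm{IF}$ while $\mu$ and $M$ stay fixed. On $[0,a]$, the convex function $H+\rho T$ equals $\frac{1+\rho}2\theta^2+a(a-\theta)$, which is stationary at the interior point $a/(1+\rho)$. Thus $\theta^*=\sqrt\rho/(1+\rho)\ge1/(2\sqrt{\mathrm{IF}})$.

**A local error bound alone is not enough.** Take the single neuron $x\mapsto\sigma(x+\theta)$ with $\sigma(z)=z/(1+z^2)$, the squared loss, and $\mathcal R=0$. Let the Head consist of $\mathrm{IF}$ copies of $(x,y)=(0,0)$, and the Tail of the single sample $(-1,1)$. Then

$$H(\theta)=\sigma(\theta)^2,\qquad T(\theta)=(1-\sigma(\theta-1))^2.$$

Both losses are bounded, $S_H=\{0\}$, and (2) holds on $(-1,1)$ with $C=2$. All critical points of $H$ are nondegenerate, so $H$ also has KL exponent $1/2$.

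The function $H+\rho T$ tends to $\rho$ as $|\theta|\to\infty$, and equals $\rho-2\rho/\theta+\mathcal O(\theta^{-2})$ as $\theta\to+\infty$. It therefore attains a minimum smaller than $\rho$. This forces $T(\theta^*)<1$, so $\sigma(\theta^*-1)>0$. Consequently $\operatorname{dist}(\theta^*,S_H)>1$ for every $\mathrm{IF}$.

**Limitations.** Like those of [1], our statements concern exact minimizers. Theorem 3.3 of [1] specifies no constant, but its proof gives the radius $\sqrt{2M|\mathcal D_T|/(\mu|\mathcal D|)}$. The midpoint step gives (2) with $C=2/\sqrt\mu$, so in terms of $M$ our Theorem 3.7 yields twice that radius. We do not revisit the logically separate results of [1] on continual learning objectives and partition selection.

## 5 Conclusion

Head dominance follows from two facts. The full-data solution raises the Head objective by at most $\rho$ times the Tail gap, and a small increase of the Head objective forces a small change in the weights. In the convex case, one midpoint proves the second fact. In the nonconvex case, it is the assumed error bound.

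## Appendix A: Related Works

### A.1 Long-Tailed Recognition

The Head-dominance theorem and its three extensions are due to [1]. The shortest of their proofs is that of their Theorem 3.7. It contains a rearrangement of (1), and our Appendix B.3 is a condensed form of it. That proof takes both the error bound and the uniform bound $M$ as inputs. In the convex case, we replace the first input by one midpoint evaluation and remove the second.

### A.2 Stability of Minimizers

Converting a growth condition into a stability estimate is a standard method [5, 8]; see [9, Section 5] for a recent application to learning. Bousquet and Elisseeff [2] already compare two regularized minimizers with points on the segment between them. The table lists what the closest short arguments use in the convex case.

| Argument | How curvature enters | What controls the perturbation |
|---|---|---|
| [1, Theorem 3.3] | Quadratic growth, proved by a limit and applied to two objectives | A uniform bound on the loss difference |
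| [4, Lemma 2.12] | Quadratic growth, proved as a separate claim | A Lipschitz constant |
| [3, Section 3.3] | Stationarity, a cited lemma on strongly monotone gradients, and Cauchy–Schwarz | Differentiability and a gradient bound |
| Theorem 3.3 here | One midpoint, for the Head objective only | The Tail gap at one point |

When a Lipschitz constant independent of $\mathrm{IF}$ is available, the arguments of [2, 3, 4, 5] give the faster rate $\mathcal O(1/\mathrm{IF})$. Our chain gives it too: bound the right side of (1) by $\rho G\|\theta^*-\theta_H^*\|$, where $G$ is a Lipschitz constant of $T$ on a set containing both solutions. As the second example of Section 4 shows, a bound on $M$ gives no control of $G$, and the faster rate can then fail.

## Appendix B: Proofs

Each result is restated before its proof.

### B.1 Proof of Theorem 3.3

**Theorem 3.3 (restated).** *Under Assumption 3.2, $\|\theta^*-\theta_H^*\|^2\le4k_T\Gamma/(\mu k_H\mathrm{IF})$.*

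*Proof.* Let $m=(\theta^*+\theta_H^*)/2$. Then

$$
\begin{aligned}
\tfrac\mu4\|\theta^*-\theta_H^*\|^2
&=\mathcal R(\theta^*)+\mathcal R(\theta_H^*)-2\mathcal R(m)&&\text{(parallelogram law)}\\
&\le H(\theta^*)+H(\theta_H^*)-2H(m)&&(\mathcal L_H\text{ is convex})\\
&\le H(\theta^*)-H(\theta_H^*)&&(H(m)\ge H(\theta_H^*))\\
&\le\rho\,\Gamma&&\text{(by (1))},
\end{aligned}
$$

and the class sizes give $\rho=k_T/(k_H\mathrm{IF})$. ∎

### B.2 Proof of Theorem 3.5

**Theorem 3.5 (restated).** *If $\theta^*\in U$, then $\operatorname{dist}(\theta^*,S_H)\le C\sqrt{\rho\Gamma}$, where $\rho=k_T/(k_H\mathrm{IF})$. Under the additional hypotheses of the theorem, $\theta^*\in U$ for all large $\mathrm{IF}$.*

*Proof.* By (1), $H(\theta^*)-H(\theta_H^*)\le\rho\Gamma$. Substituting this into (2) gives the bound.

For the second assertion, replace $U$ by its interior. There is nothing to prove if $U=\mathbb R^p$. Otherwise, since $H$ is continuous and $H(\theta)\ge\frac\mu2\|\theta\|^2$, it attains a minimum on the closed set $\mathbb R^p\setminus U$. This set is disjoint from $S_H$, so the minimum equals $H(\theta_H^*)+\eta$ for some $\eta>0$. Hence $\theta^*\in U$ as soon as $\rho\Gamma<\eta$. ∎

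### B.3 Proof of Theorem 3.7 and Remark 3.8

**Theorem 3.7 and Remark 3.8 (common form).** *Under Assumption 3.6, $\operatorname{dist}(\theta^*,S_H)\le C\sqrt{2M\varepsilon}$, where $\varepsilon=\rho/(1+\rho)$ is the Tail's share of the data.*

*Proof.* Put $e=H(\theta^*)-H(\theta_H^*)$. Since $|T-H|\le M$ at both solutions, (1) gives $e\le\rho(2M-e)$, that is, $e\le2M\varepsilon$. Now apply (2).

For Theorem 3.7, the ordering of the parts gives

$$\varepsilon=\frac{|\mathcal D_T|}{|\mathcal D|}\le(n-1)\frac{|\mathcal D^2|}{|\mathcal D^1|}.$$

For Remark 3.8, the full objective is again $(H+\rho T)/(1+\rho)$, with $\rho$ the ratio of Tail mass to Head mass. So (1) still holds, and

$$\varepsilon=\frac{\int_\tau^1\mathrm{IF}^{-u}\,du}{\int_0^1\mathrm{IF}^{-u}\,du}=\frac{\mathrm{IF}^{-\tau}-\mathrm{IF}^{-1}}{1-\mathrm{IF}^{-1}}\le\mathrm{IF}^{-\tau}.\qquad∎$$
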